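\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcB}{\mathcal{B}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\mcK}{\mathcal{K}}
\newcommand{\mbE}{\mathbb{E}}
\newcommand{\mbR}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Deep regression with multiple responses:\\ when can the optimal loss function be learned?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression loss learned from the residuals is meant to perform as well as the true likelihood. We determine when this is possible for $q\ge2$ responses whose errors have an unknown joint log-concave density. For a $\beta$-H\"older regression function of $d$ predictors, one estimator can match, up to logarithms, the rate of the oracle that knows the density, simultaneously for all such densities, if and only if $\beta(q-1)\le 2d$. Beyond this threshold we find the minimax exponents. For errors uniform on an unknown convex body, the oracle rate $n^{-\beta/(\beta+d)}$ is replaced by $n^{-\frac{q+3}{q+1}\cdot\frac{\beta}{2\beta+d}}$, which is still polynomially faster than the least squares rate. We also show that the adaptive attainability of two-point testing rates for symmetric log-concave location families, known in dimension one, fails in every higher dimension, and we find the exponent of the loss. The estimator is a feedforward neural network selected by a loss built from pairs of convex sets. The lower bound comes from a prior on polytopes under which the joint law of the errors has finite Fisher information.
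\end{abstract}

\noindent{\it Keywords:} Adaptive estimation, excess risk, feedforward neural network, log-concave density, multiple responses.

\section{Introduction}

Suppose that $(X_i,Y_i)$, $i=1,\dots,n$, are independent observations from
\begin{equation}\label{model}
Y=g^*(X)+\eps ,
\end{equation}
where $X\in[0,1]^d$, the response $Y\in\mbR^q$ has $q\ge2$ components, and the error $\eps$ is independent of $X$ with density $f$. For $\beta$-H\"older functions, least squares over a feedforward neural network (FNN) estimates $g^*$ with error $n^{-\beta/(2\beta+d)}$, up to logarithms \citep{sh}. An oracle that knows $f$ can do much better. If $f$ jumps at the boundary of its support, its error is of order $n^{-\beta/(\beta+d)}$.

\citet{wzl} proposed to close the gap to the oracle by learning the loss. For a single response they train an FNN on the log-likelihood of a kernel estimate of the residual density, and they argue that, for smooth $f$, the result is equivalent to the true maximum likelihood estimator. They leave open the joint modeling of several dependent responses, such as the two temperatures in one of their data sets. This raises two questions. How much can be gained from the joint error law, and is it still possible to gain all of it without knowing that law?

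For one response, much is known. With finite Fisher information, adaptation to $f$ in parametric models goes back to \citet{stone} and \citet{bickel}. \citet{glp} give finite-sample guarantees, and \citet{yss} treat local polynomial regression. Faster rates under irregular scalar errors are attained adaptively by \citet{jmr} and \citet{kxz}. The work closest to ours is that of \citet{cv}. They show that the center of an unknown symmetric log-concave density on $\mbR$ can be estimated, up to logarithms, at the two-point testing rate for that density. \citet{wg} and \citet{cs} pursue this line for univariate location and for linear regression with scalar errors. For vector errors one can estimate $(g^*,f)$ jointly by the method of \citet{bbs}. The resulting bound includes the cost of estimating $f$, whose worst case over log-concave densities is $n^{-2/(q+1)}$ in squared Hellinger distance, up to logarithms \citep{ks,kdr}. We shall see that the true cost can be much smaller than this, but need not vanish.

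This paper answers both questions for log-concave errors. Accuracy is measured by a Hellinger version of the excess risk.
\begin{enumerate}
\item \emph{A sharp threshold.} One estimator attains the oracle rate for every log-concave $f$, up to logarithms, if and only if
\begin{equation}\label{thr}
\beta(q-1)\le 2d .
\end{equation}
If \eqref{thr} fails, every estimator loses a power of $n$, along a subsequence, at some error law that does not depend on $n$.
\item \emph{Minimax exponents on both sides.} Suppose that the squared Hellinger distance between $f$ and its shift by $t$ is of order $|t|^\alpha$, $1\le\alpha\le2$. With $f$ unknown, the minimax $L^\alpha$ error is $n^{-\gamma_\alpha}$ up to logarithms, where
\begin{equation}\label{gamma}
\gamma_\alpha=\min\Big\{\frac{\beta}{\alpha\beta+d},\ \frac{q+3}{q-1+2\alpha}\cdot\frac{\beta}{2\beta+d}\Big\}.
\end{equation}
The first entry is the oracle exponent.
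\item \emph{Location.} The theorem of \citet{cv} does not extend to any $q\ge2$. The worst-case price of not knowing $f$ is the factor $n^{(q-1)/(2q+2)}$, up to logarithms.
\end{enumerate}
Condition \eqref{thr} compares two metric entropies at resolution $a$: that of the regression functions, $a^{-d/\beta}$, and that of convex bodies in $\mbR^q$, $a^{-(q-1)/2}$.

Section 2 constructs the estimator, and Section 3 states its large sample properties and the matching lower bounds. Section 4 gives examples, and Section 5 concludes. All proofs are in the Supplementary Material that follows.

\section{Method}

Write $|\cdot|$ for the Euclidean norm, $B(y,\rho)$ for a closed ball, and $A^\rho=A+B(0,\rho)$. Put
\[
\mu=(q-1)/2,\qquad L=\lceil\log n\rceil,\qquad n_1=\lfloor n/3\rfloor .
\]
Let $\mcG$ be a class of measurable maps from $[0,1]^d$ to $B(0,\mcB)$. Let $\mcA$ be the set of numbers $2^{-j}$ in $[n^{-3},1]$, and let $a_0$ be the smallest. For $a\in\mcA$ fix a set $\mcG_a$ of $N_a<\infty$ functions bounded by $\mcB+1$, and assign to each $g\in\mcG$ an element $g_a\in\mcG_a$ with $\|g_a-g\|_\infty\le a$. For a $\beta$-H\"older ball we can arrange that $\log N_a\le Ca^{-d/\beta}$ and that $\mcG_a$ consists of ReLU networks. To do so, take a minimal $a/2$-net and approximate each of its elements within $a/2$ by a network \citep[Theorem 5]{sh}.

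We consider two settings. In setting (A) the density may be asymmetric, and $g^*$ is identified only up to an additive constant. In setting (S) it satisfies $f(y)=f(-y)$. In either setting the residuals at $g^*$ come in pairs with the same distribution. The loss below measures the evidence against this equality.

\paragraph{Step 1: locating where the residual density falls.}
For $w\in\mcA$ let $\mcK_w$ be a minimal $w/8$-net, in Hausdorff distance, of the nonempty compact convex subsets of $B(0,L^2)$. By \citet{bron},
\begin{equation}\label{bron}
\log|\mcK_w|\le C(L^2/w)^{\mu}=CL^{q-1}w^{-\mu}.
\end{equation}
Fix $a\in\mcA$ and a \emph{grid point} $t\in(a/\sqrt q)\mathbb Z^q$ with $|t|\le4(\mcB+1)$. For an integer $1\le s\le2n^2$ put $\rho=200sa$. For $w\in\mcA$ and $K_1,K_2\in\mcK_w$ form the crescent
\begin{equation}\label{cres}
A_0=\{y:\ B(y,w/2)\subset K_1,\ \dist(y+st,K_2)\ge w/2\}
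\end{equation}
and the sets $A=A_0^{i\rho}+l_0t$, for integers $0\le i\le12L$ and $0\le l_0\le s$.

Given $\bar g\in\mcG_a$, let $Q$ be the empirical measure of $Y_j-\bar g(X_j)$, $j\le n_1$. Call $(A,s,w)$ a \emph{witness} for $t$ if $p=Q(A)$ satisfies
\begin{equation}\label{wit}
p\ge \frac{L^q}{nw^{\mu}},\qquad Q(A^{4\rho}+st)\le \frac p{10},\qquad \max_{0\le l\le s}Q(A^{4\rho}+lt)\le4p ,
\end{equation}
where $l$ runs over integers. Select a witness that maximizes $p/s^2$, breaking ties in a fixed order.

\paragraph{Step 2: a score for the shift $t$.}
The witness detects the shift $st$. Averaging along that shift gives a function that responds to $t$ itself:
\[
\phi(y)=\frac1s\sum_{l=0}^{s-1}\chi(y-lt),\qquad \chi(y)=\{1-\dist(y,A^\rho)/\rho\}_+ .
\]
If there is no witness, set $\phi=0$ and $s=1$.

\paragraph{Step 3: the loss.}
For $g,\bar g\in\mcG_a$ and $n_1<i\le2n_1$, let $e_i=Y_i-g(X_i)$ and $v_i=\bar g(X_i)-g(X_i)$. In setting (A), let $e_i',v_i'$ be the same quantities at observation $i+n_1$. In setting (S), let $e_i'=-e_i$ and $v_i'=-v_i$. Round each coordinate of $v_i-v_i'$ toward zero to obtain a grid point $t_i$, and let $(\phi_i,s_i)$ be the output of Steps 1 and 2 for $(a,\bar g,t_i)$. Define
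\[
b_i=\frac1{80s_i}\Big\{\min_{|z|\le a}\phi_i(e_i-v_i+z)-\max_{|z|\le a}\phi_i(e_i'-v_i+z)\Big\},
\qquad T_a(g,\bar g)=\sum_i\log(1+b_i).
\]
The estimator is $\hat g=\tilde g_{a_0}$, where
\begin{equation}\label{est}
\tilde g\in\arg\min_{g\in\mcG}\ \max_{a\in\mcA}\Big\{\max_{\bar g\in\mcG_a}T_a(g_a,\bar g)-\log N_a\Big\}.
\end{equation}
Only finitely many tuples $(g_a)_{a\in\mcA}$ occur, so a measurable minimizer exists.

The construction uses neither $f$ nor the law of $X$. It needs no pilot estimator, because one of the competitors $\bar g$ is $g_a^*$, whose residuals are within $a$ of the true errors. Several ingredients are borrowed. Estimation by pairwise tests is due to Le Cam and Birg\'e \citep[see][]{birge}. Products of the form $\prod(1+b_i)$ are those of testing by betting \citep{sr}. Comparing counts in a set and in its reflection is the idea of \citet{cv}, who use intervals. Here the sets have unbounded complexity. Step 2 lets us learn them at the coarse scale $st$ and then use them at the fine scale $t$.

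\section{Large sample properties}

The excess risk under the loss $-\log f$ can be infinite when $f$ has bounded support, so we use its Hellinger analogue. Let $H^2(p,p')=\frac12\int(\sqrt p-\sqrt{p'})^2$ and
\[
h_f(t)=H^2\{f,f(\cdot+t)\},\qquad \omega_f(r)=\max_{|t|\le r}h_f(t).
\]
For $u=g^*-g$ and an independent copy $X'$ of $X$, define
\[
\mcE_f(g)=\mbE_X\,h_f(\Delta),\qquad
\Delta=\begin{cases}u(X)-u(X')&\text{in setting (A)},\\ 2u(X)&\text{in setting (S)}.\end{cases}
\]
Within a factor of four, $\mcE_f(g)$ equals $\inf_{z}\mbE_X h_f\{u(X)-z\}$ in setting (A) and $\mbE_X h_f\{u(X)\}$ in setting (S). All results hold in both settings unless one is specified. We use the following conditions.
\begin{enumerate}
\item[(C1)] Errors: $f$ belongs to the class $\mcF$ of log-concave densities on $\mbR^q$ with $\mbE|\eps|^2\le1$. In setting (S), $\mcF$ contains only symmetric densities.
\item[(C2)] Regression function: $g^*\in\mcG$.
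\item[(C3)] Smoothness: $\mcG$ consists of the maps whose coordinates have $\beta$-H\"older norm at most $B_0$, and $\log N_a\le Ca^{-d/\beta}$.
\item[(C4)] Design: $X$ has a density bounded above and away from zero on $[0,1]^d$.
\end{enumerate}
The moment bound in (C1) only fixes the unit of measurement. The density may be discontinuous, and its regularity may differ between directions. Condition (C4) is used only in lower bounds. Constants $c,C$ may depend on the fixed parameters in the conditions and statements, but not on $n$, $f$ or $g^*$. Throughout, $n$ exceeds a threshold with the same dependence.

We begin with the benchmark. Let
\[
R_n(f)=\inf_{\check g}\sup_{g^*\in\mcG}\mbE\,\mcE_f(\check g),
\]
where $\check g$ may depend on $f$. The next result follows from classical arguments.

\begin{thm}[Oracle risk]\label{oracle}
Under (C1)--(C4), $cO_n(f)\le R_n(f)\le CO_n(f)$, where
\[
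O_n(f)=\inf_{0<a\le1}\{\omega_f(a)+a^{-d/\beta}/n\}.
\]
\end{thm}

The bound for $\hat g$ involves the growth condition
\begin{equation}\label{grow}
h_f(st)\ge c_0\min\{1,s^\alpha h_f(t)\}\qquad\text{for all }s\ge1,\ t\in\mbR^q,
\end{equation}
where $\alpha\in[1,2]$ and $0<c_0\le1$. By Lemma \ref{basic}, every log-concave density satisfies it with $\alpha=1$ and $c_0=1/2$.

\begin{thm}[Risk of the proposed estimator]\label{upper}
Assume (C1) and (C2), and let the law of $X$ be arbitrary.

\noindent(i) For every $a\in\mcA$,
\[
\mbE\,\mcE_f(\hat g)\le CL^{q+3}\Big\{\omega_f(a)+\frac{\log N_a+a^{-\mu}}n\Big\}.
\]
(ii) Let $a\in\mcA$ and $a\le r\le1$, and put
\[
\kappa=\omega_f(r)+\frac{r^{-\mu}}n,\qquad \delta=\kappa\frac{a^2}{r^2}+\frac{1+\log N_a}n .
\]
If \eqref{grow} holds and $\kappa\le L^{-q-4}$, then
\[
\mbE\,\mcE_f(\hat g)\le CL^{q+3}\big(\delta+\kappa^{1-\alpha/2}\delta^{\alpha/2}\big).
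\]
\end{thm}

Part (i) is the usual entropy bound for known $f$, with the entropy of convex bodies added. Part (ii) improves on it when the added term dominates. There $r$ is the resolution at which the error law is learned, and $\kappa/r^2$ acts as a Fisher information for shifts smaller than $r$.

To show that these bounds are sharp, define
\[
\mcF_\alpha=\{f\in\mcF:\ \Lambda^{-1}(|t|\wedge1)^\alpha\le h_f(t)\le\Lambda|t|^\alpha\ \text{ for all }t\},
\]
where $\Lambda$ is any fixed constant above a threshold $\Lambda_0(q,\alpha)\ge1$. On this class $\mcE_f(g)$ is comparable to $\mbE_X|\Delta|^\alpha$ for uniformly bounded $g$.

\begin{thm}[Minimax rates]\label{rates}
Under (C1)--(C4), for $1\le\alpha\le2$ and $\gamma_\alpha$ as in \eqref{gamma},
\[
cn^{-\alpha\gamma_\alpha}\le\inf_{\check g}\sup_{f\in\mcF_\alpha,\,g^*\in\mcG}\mbE\,\mcE_f(\check g)
\le\sup_{f\in\mcF_\alpha,\,g^*\in\mcG}\mbE\,\mcE_f(\hat g)\le CL^{q+3}n^{-\alpha\gamma_\alpha}.
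\]
The bounds for $\alpha=1$ also hold over $\{f\in\mcF:\omega_f(r)\le\Lambda r\text{ for all }r\}$.
\end{thm}

The estimator does not use $\alpha$ or $\Lambda$. Our main conclusion compares it with the oracle separately at each error law.

\begin{thm}[When the optimal loss can be learned]\label{main}
Assume (C1)--(C4).

\noindent(i) If $\beta(q-1)\le2d$, then for every $f\in\mcF$,
\[
\sup_{g^*\in\mcG}\mbE\,\mcE_f(\hat g)\le CL^{q+3}R_n(f).
\]
(ii) If $\beta(q-1)>2d$, let
\[
\tau=\frac{\beta\{\beta(q-1)-2d\}}{(q+1)(\beta+d)(2\beta+d)}>0 .
\]
For every sequence of estimators $\check g_n$ and every positive sequence $\eta_n\to0$, there is a fixed $f\in\mcF$, uniform on a symmetric convex body, such that
\[
\sup_{g^*\in\mcG}\mbE\,\mcE_f(\check g_n)\ge\eta_n\,n^{\tau}R_n(f)\quad\text{for infinitely many }n .
\]
For each $f\in\mcF$ that is uniform on a convex body, the maximal risk of $\hat g$ is $O\{L^{q+3}n^\tau R_n(f)\}$.
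\end{thm}

Theorem \ref{upper} also covers finite-dimensional classes. For ReLU networks of size $\mathcal S$ and depth $\mathcal D$ with weights in $[-1,1]$, the entropy condition below holds with $D=O(\mathcal S\mathcal D\log\mathcal S)$ \citep[Lemma 5]{sh}.

\begin{corollary}\label{loc}
(i) Assume (C1), (C2), $\omega_f(r)\le\Lambda r$ for all $r$, and $\log N_a\le D\log(e/a)$ with $D\ge1$. Then, with $C$ independent of $D$,
\[
\mbE\,\mcE_f(\hat g)\le CL^{q+4}\big\{D/n+n^{-1/(q+1)}(D/n)^{1/2}\big\}.
\]
(ii) In setting (S), let $\mcG$ consist of the constants $\theta\in B(0,1)$, and let $1\le\alpha<2$. Put $\varrho_n=n^{-(q+3)/\{2(q-1+2\alpha)\}}$. Then
\[
c\varrho_n^\alpha\le\inf_{\check\theta}\sup_{f\in\mcF_\alpha,\,\theta}\mbE|\check\theta-\theta|^\alpha\le CL^{q+4}\varrho_n^\alpha .
\]
\end{corollary}

For known $f\in\mcF_\alpha$, the two-point testing rate is $n^{-1/\alpha}$. At $\alpha=1$, part (ii) exceeds it by the factor $n^{(q-1)/(2q+2)}$, in contrast with the univariate theorem of \citet{cv}. The rate $n^{-(q+3)/(2q+2)}$ is already known for estimating the volume of a convex support from uniform observations \citep{gay,br}. Part (i) shows that, as a bound on the Hellinger excess risk in location estimation, it holds for general log-concave errors.

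\section{Examples}

\paragraph{Uniform errors.}
Let $f$ be uniform on a convex body $K$ with $B(0,1/4)\subset K\subset B(0,1)$. Then $h_f(t)=1-\operatorname{vol}\{K\cap(K+t)\}/\operatorname{vol}K$. Every chord has length at most 2, and $K\cap(K+t)\supset(1-4|t|)K$ for $|t|\le1/4$. Hence
\begin{equation}\label{unif}
\min(1,|t|/2)\le h_f(t)\le4q|t| .
\end{equation}
Any other convex body satisfies such bounds with different constants. Take $d=1$ and $\beta=2$. The oracle exponent is $2/3$ and the least squares exponent is $2/5$. With $K$ unknown, the optimal exponent is $2/3$ for two responses, $3/5$ for three and $14/25$ for four.

\paragraph{Uncorrelated but dependent errors.}
Let $f$ be uniform on the unit ball and $q\ge4$. Each marginal density is proportional to $(1-y^2)_+^{(q-1)/2}$ and has finite Fisher information. A method that fits one response at a time therefore cannot beat $n^{-\beta/(2\beta+d)}$, even if it knows $f$. The estimator $\hat g$ is polynomially faster without knowing $f$, although the errors are uncorrelated.

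\paragraph{Mixed regularity.}
If one error coordinate is uniform and another is an independent normal variable, then $f$ lies in none of the classes $\mcF_\alpha$. Theorem \ref{main}(i) still applies to it, and to all its rotations.

\section{Concluding Remarks}

With several responses and log-concave errors, a learned loss can replace the true likelihood exactly when the H\"older class is at least as complex as the class of convex bodies in the response space. For smoother classes, part of the oracle's advantage over least squares survives, and \eqref{gamma} says how much.

Some questions remain. Our bounds match only up to logarithms. The estimator \eqref{est} uses the class $\mcG$ and requires an exhaustive search, and we do not know whether an efficient algorithm attains the same rates. The lower bounds apply to all methods, including a multivariate version of the kernel likelihood of \citet{wzl}, but we prove no upper bound for that method. Heavy-tailed and multimodal errors are not covered by our upper bounds.

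\appendix
\section*{Supplementary Material}
\setcounter{section}{1}

We drop the subscript $f$ and write $P$ for the law of $\eps$. Let $f=e^{-V}$, with $V$ convex, lower semicontinuous and possibly infinite.

\subsection{Shifts of a log-concave density}

Define $m(t)=P\{V(\eps+t)\ge V(\eps)+5\}$. Part (d) below is related to the reduction of Hellinger distance to likelihood ratio thresholds \citep{pjl,cv}. Convexity lets us fix the threshold and vary the length of the shift.

\begin{lemma}\label{basic}
Let $f\in\mcF$.
\begin{enumerate}
\item[(a)] $h$ is even and continuous, and $\sqrt h$ is subadditive. Moreover $\omega(\lambda r)\le4\lambda^2\omega(r)$ for $\lambda\ge1$, and $\omega(r)\ge r^2/512$ for $r\le1$.
\item[(b)] For $s\ge1$, $h(st)\ge1-\{1-h(t)\}^s$. In particular, $h(st)\ge h(t)$ and $h(st)\ge\frac12\min\{1,sh(t)\}$.
\item[(c)] $P\{V(\eps+t)\ge V(\eps)+1\}\le13h(t)$.
\item[(d)] $h(t)\le Cn^{-2}+C\sum_s s^{-2}\{m(st)+m(-st)\}$, where $s=1,2,4,\dots$ runs up to $n$.
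\item[(e)] The events $|\eps|>L^2-1$ and $V(\eps)>\min V+5L$ each have probability at most $n^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Translation is continuous in $L^2$, and $H$ is a translation-invariant metric. Thus $\omega(\lambda r)\le\lceil\lambda\rceil^2\omega(r)$. If $|t|=4$, Chebyshev's inequality shows that $f$ and its shift are at total variation distance at least $1/2$. So $h(t)\ge1/8$ and $\omega(1)\ge1/128$, which gives the last claim.

(b) Marginals of log-concave functions are log-concave \citep{prek}. Hence $1-h(t)=\int\{f(y)f(y+t)\}^{1/2}dy$ is log-concave in $t$, and it equals 1 at $t=0$.

(c), (d) Put $W_t=\{V(\eps+t)-V(\eps)\}_+$. Splitting the Hellinger integral according to which density is larger gives
\[
2h(t)=\mbE(1-e^{-W_t/2})^2+\mbE(1-e^{-W_{-t}/2})^2 .
\]
This proves (c). For (d), note that
\[
(1-e^{-W/2})^2\le\min(1,W^2)\le100n^{-2}+\sum_s100s^{-2}1\{W\ge5/s\},
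\]
and that $W_t\ge5/s$ implies $W_{st}\ge5$ by convexity.

(e) By Borell's lemma \citep{borell}, $P(|\eps|>x)\le Ce^{-cx}$ for a log-concave vector with $\mbE|\eps|^2\le1$. If $y_0$ minimizes $V$, then
\[
\mbE e^{\{V(\eps)-V(y_0)\}/2}=\int e^{-\{V(y)+V(y_0)\}/2}dy\le\int f\{(y+y_0)/2\}dy=2^q .
\]
Now apply Markov's inequality.
\end{proof}

\subsection{The learned scores}

Let $P_1$ be the empirical measure of $\eps_1,\dots,\eps_{n_1}$, and put $k_w=L^qw^{-\mu}$. Let $\Omega$ be the event that
\begin{equation}\label{conc}
|P_1(E)-P(E)|\le \frac{P(E)}{10}+\frac{k_w}{1000\,n}
\end{equation}
for all $E=A_0^{i\rho}+lt$ with integers $0\le i\le12L+3$ and $0\le l\le2s$, and all choices of $a,t,s,w,K_1,K_2$ in Step 1. By \eqref{bron}, there are at most $\exp(Ck_w/L)$ such sets for each $w$. By Bernstein's inequality, each violates \eqref{conc} with probability at most $2e^{-ck_w}$. Since $k_w\ge L^2$, the event $\Omega$ has probability at least $1-n^{-2}$.

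In this subsection we fix $a$, work on $\Omega$, and take $\bar g=g_a^*$. The residuals are then within $a\le\rho$ of the errors, so
\begin{equation}\label{sand}
Q(E)\le P_1(E^\rho),\qquad P_1(E)\le Q(E^\rho).
\end{equation}
Let $I(t)$ be the value of $p/s^2$ at the selected witness, with $I(t)=0$ if there is none.

\begin{lemma}[Every witness is useful]\label{sound}
For any $g\in\mcG_a$, conditionally on the first $n_1$ observations and on the covariates,
\[
\mbE(1+b_i)^{-1}\le1-I(t_i)/320 .
\]
\end{lemma}

\begin{proof}
Drop the index $i$. If there is no witness then $b=0$, so assume there is one. By \eqref{wit}, \eqref{conc} and \eqref{sand},
\[
P(A^\rho)\ge0.9p,\qquad P(A^{3\rho}+st)\le0.2p,\qquad\max_{0\le l\le s}P(A^{3\rho}+lt)\le5p .
\]
The sum defining $\phi$ telescopes:
\[
\mbE\phi(\eps)-\mbE\phi(\eps-t)=\{\mbE\chi(\eps)-\mbE\chi(\eps-st)\}/s\ge0.7p/s .
\]
Let $\eps'$ be the paired error in setting (A), and $-\eps$ in setting (S). In both cases it has law $P$. The arguments of $\phi$ in the two terms of $b$ lie within $3a$ of $\eps$ and of $\eps'-t$, respectively. For $|z|\le3a$,
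\[
|\chi(y+z)-\chi(y)|\le(3a/\rho)\,1\{y\in A^{3\rho}\},\qquad 0\le\chi(y+z)\le1\{y\in A^{3\rho}\}.
\]
Therefore $\mbE(80sb)\ge0.7p/s-30pa/\rho\ge p/(2s)$. The two terms of $80sb$ lie in $[0,1]$ and each has mean at most $5p$, so $\mbE(80sb)^2\le10p$. Finally, $(1+b)^{-1}\le1-b+2b^2$ because $|b|\le1/2$.
\end{proof}

\begin{lemma}[Witnesses exist]\label{exist}
Let $a\le r\le1$ and $\kappa=\omega(r)+r^{-\mu}/n$. Let $t$ be a grid point and $1\le s_0\le n^2$ an integer. If
\begin{equation}\label{big}
M:=m(s_0t)\ge L^{q+2}\kappa\max(1,s_0^2a^2/r^2),
\end{equation}
then $I(t)\ge M/(CLs_0^2)$.
\end{lemma}

\begin{proof}
\emph{Choice of scale.} Take $s=2s_0$. Let $w$ be the largest power of two not exceeding $c_1r(M/\kappa)^{1/2}$, where $c_1$ is a small constant depending on $q$. By \eqref{big} and Lemma \ref{basic}(a),
\begin{equation}\label{scale}
r\le w\le1,\qquad\omega(w)\le4c_1^2M,\qquad12L\rho\le w/4,\qquad M\ge L^2k_w/n .
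\end{equation}

Call $y$ \emph{regular} if $V(y)<\infty$ and $V\le V(y)+1$ on $B(y,w)$. This ball lies in the convex hull of the $2q$ points obtained by moving one coordinate of $y$ by $\pm\sqrt q\,w$. By convexity and Lemma \ref{basic}(a),(c), the probability that $\eps$ is not regular is at most $26q\,\omega(\sqrt q\,w)\le M/2$, for small $c_1$. By Lemma \ref{basic}(e), there is then an integer $j$ for which the set
\[
E_j=\{y\text{ regular}:\ |y|\le L^2-1,\ j\le V(y)<j+1,\ V(y+s_0t)\ge V(y)+5\}
\]
has $P(E_j)\ge M/(CL)$.

\emph{A crescent containing $E_j$.} Let $\widetilde V$ equal $V$ on $B(0,L^2)$ and $+\infty$ elsewhere. Put $D_1=\{\widetilde V\le j+2\}$ and $D_2=\{\widetilde V\le j+8\}$. If $y\in E_j$, then $B(y,w)\subset D_1$. Also, for $|z|\le w$, convexity gives
\[
V(y+st+z)\ge2V(y+s_0t)-V(y-z)\ge j+9 ,
\]
so $\dist(y+st,D_2)\ge w$.

Choose $K_1,K_2\in\mcK_w$ within $w/8$ of $D_1,D_2$, and define $A_0$ by \eqref{cres}. For compact convex $K$ and $x\ge x'\ge0$, the inclusion $B(y,x)\subset K^{x'}$ implies $B(y,x-x')\subset K$, as one sees by comparing support functions. It follows that $E_j\subset A_0$, and that every $y\in A_0^{w/4}$ has $y\in D_1$ and $y+st\notin D_2$. By convexity, such $y$ satisfy $\widetilde V(y+lt)\ge\widetilde V(y)+6$ for all $l\ge s$. Integrating, we get
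\begin{equation}\label{decay}
P(A_0^{i\rho}+lt)\le e^{-6}P(A_0^{i\rho})+n^{-2}\qquad(i\le12L,\ l\ge s).
\end{equation}

\emph{Thickening and shifting.} Let $M_i=\max_{0\le l\le s}P(A_0^{i\rho}+lt)$. This sequence is nondecreasing and bounded by 1. By \eqref{scale}, $M_0\ge M/(CL)\ge100k_w/n$. Since $4^L>n$, some $i\in\{0,6,\dots,12L-6\}$ has $M_{i+6}\le2M_i$. Let $l_0$ attain $M_i$, and put $A=A_0^{(i+1)\rho}+l_0t$. By \eqref{conc} and \eqref{sand},
\[
p=Q(A)\ge0.8M_i,\qquad Q(A^{4\rho}+lt)\le1.1\,P\{A_0^{(i+6)\rho}+(l_0+l)t\}+10^{-5}M_i
\]
for $0\le l\le s$. If $l_0+l\le s$, the last bound is at most $2.3M_i\le4p$. If $l_0+l\ge s$, it is at most $0.02M_i\le p/10$ by \eqref{decay}. Hence $(A,s,w)$ is a witness, and $p\ge M/(CL)$.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

Condition on the first $n_1$ observations and suppose that $\Omega$ holds.

\emph{The truth has small loss.} Take $g=g_a^*$ and any $\bar g\in\mcG_a$. Since $e_i,e_i'$ are within $a$ of $\eps_i,\eps_i'$,
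\[
80s_ib_i\le\phi_i(\eps_i-v_i)-\phi_i(\eps_i'-v_i).
\]
The right side has mean zero given the covariates. So $\mbE\exp T_a(g_a^*,\bar g)\le1$. By Markov's inequality and a union bound, with probability at least $1-|\mcA|n^{-2}$ the criterion in \eqref{est} is at most $2L$ at $g^*$, and hence also at $\tilde g$. In particular,
\[
T_a(\tilde g_a,g_a^*)\le\log N_a+2L .
\]

\emph{Small loss implies small information.} Fix $a$. For $g\in\mcG_a$ let $t_g$ be the grid point formed in Step 3 from $(g,g_a^*)$ at fresh covariates. By Lemma \ref{sound},
\[
\mbE\exp\{-T_a(g,g_a^*)\}\le\exp\{-n_1\mbE_XI(t_g)/320\}.
\]
With probability at least $1-n^{-2}$, all $g\in\mcG_a$ therefore satisfy
\[
T_a(g,g_a^*)\ge n_1\mbE_XI(t_g)/320-\log N_a-2L .
\]
On both events, $t=t_{\tilde g_a}$ satisfies
\begin{equation}\label{info}
\mbE_XI(t)\le C(\log N_a+L)/n .
\end{equation}
The exceptional events, including $\Omega^c$, contribute at most $1/n$ to the risk, since $\mcE\le1$.

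\emph{From information to Hellinger distance.} Fix $r\in[a,1]$, with $\kappa,\delta$ as in the theorem, and define
\[
\bar m(z)=\max_{1\le s\le n^2}s^{-2}\{m(sz)-L^{q+2}\kappa\}_+ ,
\]
the maximum being over integers. Lemma \ref{exist} gives $\bar m(t)\le CL\,I(t)+L^{q+2}\kappa a^2/r^2$. In setting (A) the law of $t$ is symmetric, and in setting (S) the function $\bar m$ is even. So \eqref{info} yields
\[
\mbE_X\bar m(-t)=\mbE_X\bar m(t)\le CL^{q+2}\delta .
\]
For integers $1\le s\le n$, Lemma \ref{basic}(d) applied to $st$ gives
\[
h(st)\le CL^{q+2}\kappa+CLs^2\{\bar m(t)+\bar m(-t)\}.
\]
Let $\Delta$ be the contrast in the definition of $\mcE(\hat g)$. Then $|\Delta-t|\le7a$. By Lemma \ref{basic}(a), $h(s\Delta)\le2h(st)+2\omega(7sa)$ and $\omega(7sa)\le\kappa(1+196s^2a^2/r^2)$. With $\kappa'=L^{q+3}\kappa$, there is thus a function $U\ge0$ of the fresh covariates such that
\begin{equation}\label{key}
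h(s\Delta)\le\kappa'+s^2U\quad(s=1,\dots,n),\qquad\mbE_XU\le CL^{q+3}\delta .
\end{equation}
Taking $r=a$ and $s=1$ proves (i).

For (ii), we have $2\kappa'\le c_0$. Put $x=h(\Delta)$. If $x\ge2\kappa'$, then $x\le2U$ by \eqref{key}. If $0<x<2\kappa'$, take $s=\lceil\{2\kappa'/(c_0x)\}^{1/\alpha}\rceil$. When $s>n$, we have $x\le C/n$. When $s\le n$, \eqref{grow} and \eqref{key} give $2\kappa'\le h(s\Delta)\le\kappa'+s^2U$, so $x\le C\kappa'^{\,1-\alpha/2}U^{\alpha/2}$. In all cases,
\[
h(\Delta)\le2U+C\kappa'^{\,1-\alpha/2}U^{\alpha/2}+C/n .
\]
Jensen's inequality finishes the proof. \qed

\subsection{A prior that hides the boundary}

Fix $\alpha\in[1,2)$. Let $K_0$ be an origin-symmetric convex body in the open unit ball, with $C^2$ boundary of positive curvature. Constants in this subsection may depend on $K_0$. By Blaschke's rolling theorem, at every boundary point $K_0$ contains a tangent ball of one fixed radius and lies in a tangent ball of another \citep[Section 3.2]{schn}. If $\sigma$ is the support function of $K_0$ and $x$ is a boundary point with outer unit normal $u$, this gives
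\begin{equation}\label{roll}
c|\zeta-u|^2\le\sigma(\zeta)-\ip x\zeta\le C|\zeta-u|^2\qquad(|\zeta|=1).
\end{equation}

Perturbing a body on disjoint caps is a standard way to prove lower bounds \citep[see][]{ks}. It leaves part of the boundary fixed, and here that part would reveal a shift. We therefore randomize every facet of a circumscribed polytope.

Put $r=n^{-1/(\alpha+\mu)}$. Let $\pm\zeta_1,\dots,\pm\zeta_k$ be a maximal symmetric $C_0\sqrt r$-separated set of unit vectors, where $C_0$ is a large constant. Then $k\asymp r^{-\mu}=nr^\alpha$. Define
\[
z_l(y)=\frac{|\ip y{\zeta_l}|-\sigma(\zeta_l)}r,\qquad K^+=\{y:\max_lz_l(y)\le1\},\qquad \Gamma_l=\{y\in K^+:z_l(y)\ge-1\}.
\]
We need three geometric facts.
\begin{enumerate}
\item[(G1)] $K^+\subset K_0^{C_1r}$ for some constant $C_1$.
\item[(G2)] Points of $\Gamma_l$ are within $Cr$ of $\partial K_0$, and each point lies in at most $C$ of the sets $\Gamma_l$.
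\item[(G3)] $\operatorname{vol}\Gamma_l\le Cr^{1+\mu}$.
\end{enumerate}
For (G1), write $y\in K^+\setminus K_0$ as $x+\theta u$, where $x$ is its nearest point in $K_0$. Choose $\zeta=\pm\zeta_l$ within $C_0\sqrt r$ of $u$. Then \eqref{roll} gives $r\ge\ip y\zeta-\sigma(\zeta)\ge\theta/2-Cr$.

For (G2), a point of $\Gamma_l\cap K_0$ is within $r$ of a supporting hyperplane, and (G1) handles the other points. If $u$ is the normal at a nearest boundary point, \eqref{roll} shows that one of $\pm\zeta_l$ is within $C\sqrt r$ of $u$. Separation bounds the number of such $l$.

For (G3), each of the two halves of $\Gamma_l$ has height at most $2r$. It has diameter $O(\sqrt r)$ by (G1) and the outer tangent ball.

Let $d_0(y)$ be the distance from $y$ to the complement of $K_0^{2C_1r}$. Let $\psi(x)=(x\wedge1)^{\alpha-1}$ for $x>0$, and $\psi(x)=0$ otherwise. For $\xi\in[0,1]^k$ set
\[
F_\xi(y)=d_0(y)^{\alpha-1}\prod_{l=1}^k\psi\{\xi_l-z_l(y)\},\qquad Z_\xi=\int F_\xi,\qquad f_\xi=F_\xi/Z_\xi .
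\]
The density $f_\xi$ is symmetric. It is log-concave because $d_0$ is concave on $K^+$, each $z_l$ is convex, and $\psi$ is nondecreasing and log-concave. Its support is the polytope $K_\xi=\{y:z_l(y)\le\xi_l\text{ for all }l\}$, and $K_0\subset K_\xi\subset K^+\subset B(0,1)$. Also $Z_\xi\asymp1$. For $\alpha=1$, $f_\xi$ is uniform on $K_\xi$.

\begin{lemma}\label{member}
For all $\xi$ and $t$, $c(|t|\wedge1)^\alpha\le h_{f_\xi}(t)\le C|t|^\alpha$.
\end{lemma}

\begin{proof}
\emph{Upper bound.} Let $d_\xi$ be the distance to the complement of $K_\xi$. On $K_\xi$ we have $d_\xi=r\min_l(\xi_l-z_l)$ and $d_\xi\le d_0\le d_\xi+2C_1r$. Together with (G2), this gives $f_\xi\le Cd_\xi^{\alpha-1}$ and $|\nabla\log f_\xi|\le C/d_\xi$. Hence $|\nabla\sqrt{f_\xi}|^2\le Cd_\xi^{\alpha-3}$. Since $K_\xi$ is convex and lies in the unit ball, $\operatorname{vol}\{0<d_\xi\le x\}\le Cx$. Splitting the Hellinger integral at $d_\xi(y)=2|t|$ yields
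\[
h_{f_\xi}(t)\le\int_{d_\xi\le3|t|}f_\xi+C|t|^2\int_{d_\xi>2|t|}d_\xi^{\alpha-3}\le C|t|^\alpha .
\]

\emph{Lower bound.} We use $2h_{f_\xi}(t)\ge P(\eps+t\notin K_\xi)$.

First let $|t|\le r$. At least $cr^{-\mu}$ of the vectors $\zeta=\pm\zeta_l$ have $\ip\zeta t\ge|t|/2$. For each, let $x$ be the point of $\partial K_0$ with normal $\zeta$, and consider
\[
y=x+v+\theta\zeta,\qquad v\perp\zeta,\quad|v|\le\sqrt r,\quad r\xi_l-|t|/2<\theta<r\xi_l .
\]
If $\zeta'=\pm\zeta_{l'}$ with $l'\ne l$, then \eqref{roll} gives
\[
\ip y{\zeta'}-\sigma(\zeta')\le-c|\zeta'-\zeta|^2+\sqrt r\,|\zeta'-\zeta|+r<-r
\]
for large $C_0$. So these cylinders are disjoint, and on each of them only the $l$th factor $\psi$ differs from 1. Since $d_0\ge C_1r$ on $K^+$, we get $F_\xi(y)\ge c(r\xi_l-\theta)^{\alpha-1}$. Each cylinder thus has probability at least $cr^\mu|t|^\alpha$, and the shift $t$ moves it out of $K_\xi$. Summing gives the bound.

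Next let $C_2r\le|t|\le c_2$, with $C_2$ large and $c_2$ small. Consider the points $x-\theta u$, where $x\in\partial K_0$ has normal $u$ with $\ip ut\ge|t|/2$, and $|t|/8\le\theta\le|t|/4$. They fill a volume of at least $c|t|$ and lie in no $\Gamma_l$, so $f_\xi\ge c|t|^{\alpha-1}$ there. By (G1), the shift moves them out of $K^+$.

The remaining values of $t$ follow from monotonicity along rays, Lemma \ref{basic}(b).
\end{proof}

Let $\varpi(x)=2\sin^2(\pi x)1\{0\le x\le1\}$, a $C^1$ density with finite Fisher information. Give $\xi$ the prior density proportional to
\[
Z_\xi^{\,n}\prod_{l=1}^k\varpi(\xi_l),
\]
and draw $\eps_1,\dots,\eps_n$ independently from $f_\xi$. Let $p_n$ be their joint marginal density. The factor $Z_\xi^n$ cancels the normalization in the likelihood, so the facets are independent under the posterior.

\begin{lemma}\label{smooth}
For all $v=(v_1,\dots,v_n)\in(\mbR^q)^n$,
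\[
H^2\{p_n,p_n(\cdot-v)\}\le Cr^{\alpha-2}\sum_i|v_i|^2 .
\]
\end{lemma}

\begin{proof}
Changing $\xi_l$ alters $F_\xi$ only on $\Gamma_l$. By (G2) and (G3), it alters $Z_\xi$ by at most $Cr^{\alpha+\mu}=C/n$. Hence the prior density of $\xi_l$ given the other coordinates is at most $C\varpi$, and
\begin{equation}\label{prior}
\mbE(\varpi'/\varpi)^2(\xi_l)\le C .
\end{equation}
Integrating out $\xi$ gives
\[
p_n(y)\propto\prod_id_0(y_i)^{\alpha-1}\prod_lS\{z_l(y_1),\dots,z_l(y_n)\},\qquad S(z)=\int\varpi(x)\prod_i\psi(x-z_i)\,dx .
\]
The function $S$ is nonincreasing in each coordinate, and
\[
S(z_1+\theta,\dots,z_n+\theta)=\int\varpi(x+\theta)\prod_i\psi(x-z_i)\,dx
\]
is Lipschitz in $\theta$, uniformly in $z$. So $S$ is Lipschitz. Since $p_n$ is supported in $(K^+)^n$ and $d_0\ge C_1r$ on $K^+$, the density $p_n$ is Lipschitz too.

Let $s_{il}$ be $\partial_i\log S$ evaluated at $\{z_l(\eps_1),\dots,z_l(\eps_n)\}$. It exists almost surely. These derivatives all have the same sign, so differentiating in $\theta$ gives
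\[
\sum_i|s_{il}|=\big|\mbE\{(\varpi'/\varpi)(\xi_l)\mid\eps_1,\dots,\eps_n\}\big| .
\]
By \eqref{prior}, $\mbE\sum_is_{il}^2\le C$ for each $l$.

Moreover, $s_{il}=0$ unless $\eps_i\in\Gamma_l$. By (G2), the score $\Psi_i=\nabla_{y_i}\log p_n(\eps_1,\dots,\eps_n)$ satisfies
\[
|\Psi_i|^2\le Cd_0(\eps_i)^{-2}+Cr^{-2}\sum_ls_{il}^2 .
\]
We have $\mbE d_0(\eps_i)^{-2}\le C\int_{d_0\ge C_1r}d_0^{\alpha-3}\le Cr^{\alpha-2}$. By exchangeability,
\[
\mbE|\Psi_i|^2\le Cr^{\alpha-2}+Ck/(nr^2)\le Cr^{\alpha-2}.
\]
In particular, $\sqrt{p_n}$ has a square-integrable weak gradient.

Finally, $p_n$ is even in each $y_i$ separately. So $\Psi_i$ is odd in $\eps_i$ and even in the other errors, and distinct scores are uncorrelated. Therefore
\[
H^2\{p_n,p_n(\cdot-v)\}\le\tfrac18\mbE\Big(\sum_i\ip{v_i}{\Psi_i}\Big)^2\le Cr^{\alpha-2}\sum_i|v_i|^2 .\qedhere
\]
\end{proof}

\subsection{Proofs of the remaining results}

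We use the following form of Assouad's argument.

\begin{lemma}\label{assouad}
Assume (C3) and (C4). Put a prior on $\mcF$, and let $p_n$ be the resulting joint density of the errors. Let $h_0\ge0$ be a continuous function with $h_f\ge h_0$ for almost every $f$. Let $J\ge1$ be an integer and $|t|\le c_3J^{-\beta}$, where $c_3$ is a small constant. Suppose that
\begin{enumerate}
\item[(a)] $h_0(z)+h_0(z+jt)\ge\eta$ for all $z$ and for $j=1,2$;
\item[(b)] for all $\theta\in[0,1]^n$, the squared Hellinger distance between $p_n$ and its shift by $(\theta_it)_{i\le n}$ is at most $c_3J^dn^{-1}\#\{i:\theta_i\ne0\}$.
\end{enumerate}
Then, for every estimator, the prior average of $\sup_{g^*\in\mcG}\mbE\,\mcE_f(\check g)$ is at least $c\eta$.
\end{lemma}

\begin{proof}
Divide $[0,1]^d$ into $J^d$ equal cubes. On the $j$th cube place a rescaled copy $B_j$ of a fixed smooth bump with values in $[0,1]$. Take it to vanish outside the concentric cube of half the side, and to equal 1 on the concentric cube $Q_j$ of a quarter of the side. For $\lambda\in\{0,1\}^{J^d}$, the function $g_\lambda=t\sum_j\lambda_jB_j$ lies in $\mcG$. All bumps vanish on a set $Q_0$ of volume at least $1/2$.

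Restrict the expectation defining $\mcE_f$ to $X\in Q_j$, and in setting (A) also to $X'\in Q_0$. Replacing $h_f$ by $h_0$, we get $\mcE_f(\check g)\ge\sum_j\ell_j(\check g,\lambda_j)$, where $\ell_j\ge0$ does not depend on $f$. By (a), $\ell_j(\check g,0)+\ell_j(\check g,1)\ge c\eta J^{-d}$.

Average the law of the data over $f$. If two values of $\lambda$ differ in one coordinate, then (b) and (C4) show that the averaged laws have squared Hellinger distance at most $Cc_3\le1/8$. Their total variation distance is then at most $1/2$. Under uniform $\lambda$, each $\ell_j$ thus has mean at least $c\eta J^{-d}/4$. Summing over $j$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{oracle}]
Given $N$ candidate laws, there is an estimator whose expected squared Hellinger distance to the truth is at most a constant times the best squared distance plus $C(1+\log N)/n$ \citep{birge}. Apply this to the laws of $(X,Y)$ generated by $f$ and an $a$-net of $\mcG$. The squared distance between the laws at $g$ and $g^*$ is $\mbE_Xh\{(g^*-g)(X)\}\ge\mcE(g)/4$. This proves the upper bound.

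Let $J_*$ be the least positive integer with $J_*^d/n\ge\omega(J_*^{-\beta})$. Then $O_n(f)\le2J_*^d/n$, and $2\le J_*\le\lceil n^{1/d}\rceil$ by Lemma \ref{basic}(a). For $J=J_*-1$, the same lemma gives $\omega(c_3J^{-\beta})\ge cJ^d/n$. By continuity there is $t$ with $|t|\le c_3J^{-\beta}$ and $cJ^d/n\le h(t)\le c_3J^d/n$. Apply Lemma \ref{assouad} with the point mass at $f$, $h_0=h$ and $\eta=h(t)/2$. Its hypotheses follow from Lemma \ref{basic}(a),(b) and the subadditivity of $H^2$ over products. Hence $R_n(f)\ge cJ_*^d/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rates}]
Put $\nu=d/\beta$. The two entries of \eqref{gamma} are $1/(\alpha+\nu)$ and $(2+\mu)/\{(\alpha+\mu)(2+\nu)\}$. The first is the minimum when $\nu\ge\mu$, and the second when $\nu<\mu$.

\emph{Upper bound.} If $\nu\ge\mu$, apply Theorem \ref{upper}(i) with $a\asymp n^{-1/(\alpha+\nu)}$. If $\nu<\mu$, note that \eqref{grow} holds on $\mcF_\alpha$ with $c_0=\Lambda^{-2}$. Apply Theorem \ref{upper}(ii) with $r=n^{-1/(\alpha+\mu)}$ and $a\asymp r^{(2+\mu)/(2+\nu)}$. Then $\kappa\asymp r^\alpha$ and $\delta\le Cr^{\alpha-2}a^2$, so
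\[
\delta+\kappa^{1-\alpha/2}\delta^{\alpha/2}\le Ca^\alpha\asymp n^{-\alpha\gamma_\alpha}.
\]
For $\alpha=1$, Lemma \ref{basic}(b) supplies \eqref{grow}, so only $\omega(r)\le\Lambda r$ is needed.

\emph{Lower bound.} For $\alpha<2$, take $K_0=B(0,1/2)$. By Lemma \ref{member}, all $f_\xi$ lie in $\mcF_\alpha$ when $\Lambda\ge\Lambda_0$. The class $\mcF_2$ contains a normal density. Theorem \ref{oracle}, applied to one member of $\mcF_\alpha$, gives the lower bound $cn^{-\alpha/(\alpha+\nu)}$. This settles $\alpha=2$, where the two entries of \eqref{gamma} agree.

For $\alpha<2$, apply Lemma \ref{assouad} with the prior on $\xi$, $h_0(z)=c(|z|\wedge1)^\alpha$,
\[
J=\lceil(nr^{\alpha-2})^{1/(2\beta+d)}\rceil,\qquad |t|=c_4J^{-\beta},
\]
and $c_4$ small. Hypothesis (a) holds with $\eta=c|t|^\alpha$, and (b) follows from Lemma \ref{smooth}. Since $nr^{\alpha-2}=n^{(q+3)/(q-1+2\alpha)}$, every estimator satisfies
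\begin{equation}\label{local}
\sup_\xi\sup_{g^*\in\mcG}\mbE\,\mcE_{f_\xi}(\check g)\ge c\,n^{-\alpha\frac{q+3}{q-1+2\alpha}\cdot\frac\beta{2\beta+d}}.
\end{equation}
The two lower bounds together give the claim. Note that \eqref{local} holds for every admissible $K_0$, with constants depending on $K_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Here $\beta/d\le2$, so we may take $a\in\mcA$ with $a\asymp J_*^{-\beta}$. Since $a^{-\mu}\le a^{-d/\beta}$, Theorem \ref{upper}(i) bounds the risk by $CL^{q+3}J_*^d/n$. The proof of Theorem \ref{oracle} showed that $J_*^d/n\le CR_n(f)$.

(ii) Direct calculation gives $\tau=\beta/(\beta+d)-\gamma_1$. Let $\mcK$ be the set of origin-symmetric convex bodies that contain $B(0,1/4)$ in their interior and lie in the open unit ball. Under the Hausdorff metric it is an open subset of a complete space, and hence a Baire space. Bodies with $C^2$ boundary of positive curvature are dense in it \citep[Section 3.4]{schn}.

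Let $f_K$ be the uniform density on $K$. By \eqref{unif} and Theorem \ref{oracle}, $R_n(f_K)\le C_3n^{-\beta/(\beta+d)}$ on $\mcK$. For fixed $n$, the function
\[
W_n(K)=\sup_{g^*\in\mcG}\mbE\,\mcE_{f_K}(\check g_n)
\]
is continuous on $\mcK$. Indeed, as $K'\to K$, the laws of the data converge in total variation uniformly in $g^*$, and $h_{f_{K'}}\to h_{f_K}$ uniformly. So the sets
\[
\mcK^{(N)}=\{K\in\mcK:\ W_n(K)\le C_3\eta_nn^{-\gamma_1}\text{ for all }n\ge N\}
\]
are closed.

They also have empty interior. Any nonempty open set contains a smooth, positively curved body $K_0$. By (G1), it then contains all the polytopes $K_\xi$ once $n$ is large. By \eqref{local}, one of these has $W_n(K_\xi)\ge c(K_0)n^{-\gamma_1}>C_3\eta_nn^{-\gamma_1}$. Baire's theorem provides a body outside $\bigcup_N\mcK^{(N)}$, and its uniform density has the stated property.

Finally, a uniform density $f\in\mcF$ on a convex body belongs to $\mcF_1$ for some $\Lambda$, and it has $R_n(f)\asymp n^{-\beta/(\beta+d)}$. The last assertion therefore follows from Theorem \ref{rates}.
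\end{proof}

\begin{proof}[Proof of Corollary \ref{loc}]
Apply Theorem \ref{upper}(ii) with $a=a_0$ and $r=n^{-1/(\alpha+\mu)}$, taking $\alpha=1$ in part (i) and $D\le C$ in part (ii). Then $\kappa\asymp r^\alpha$ and $\delta\le CDL/n$, which gives both upper bounds.

For the lower bound, use the prior on $\xi$ with $K_0=B(0,1/2)$, and compare $\theta=0$ with $\theta=t$, where $|t|=c(nr^{\alpha-2})^{-1/2}=c\varrho_n$. By Lemma \ref{smooth}, the two averaged laws are within total variation distance $1/2$ when $c$ is small. Every estimator therefore errs by at least $|t|/2$ with probability at least $1/4$ under one of them.
\end{proof}

\end{document}
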